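\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cX{{\mathcal X}}
\def\1{{\bf 1}}
\def\uZ{\underline{\theta}}
\def\eps{\epsilon}
\def\tv{d_{\rm TV}}
\def\dist{{\rm dist}}
\def\diam{{\rm diam}\,}
\def\Var{{\rm Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Sharp threshold for zero loss]
{On the sharp threshold for zero loss global $\cL^2$ minimizers in underparametrized ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many neurons a ReLU network with one hidden layer needs in order to attain, or to approximate, zero $\cL^2$ loss on $N$ random training inputs in $\R^M$ from $Q$ overlapping classes, for $M\ll N\leq M^2$. The threshold is $4\kappa_* N/(M\log(N/M))$, where $\kappa_*$ is an explicit measure of the overlap. In particular, zero loss minimizers with $o(N)$ parameters exist even for entirely unstructured data. We also prove that every minimizer at the threshold acts on new inputs as the Bayes classifier plus Poisson noise, which yields the exact asymptotic test error of the smallest zero loss networks.
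\end{abstract}

\maketitle

\section{Introduction and Main Results}

We study how small a ReLU network can be if its $\cL^2$ cost is to vanish on random training data. For related work on zero loss and memorization, we refer to \cite{baum,belm,chemoo,madthr,vys,ysj}. Chen and Mu\~noz Ewald constructed zero loss minimizers in underparametrized networks for clustered data \cite{cheewa-2,cheewa-4}. In \cite{cheewa}, they compared the number of parameters with the number of equations, and argued that for random and unstructured data, such minimizers neither exist nor can be approximated by gradient descent. Here we find the exact threshold for one hidden layer, for data ranging from unstructured to clustered. It lies below the parameter count by a logarithmic factor. We also identify the minimizers at the threshold.

The input space is $\R^M$, and the $Q\geq2$ classes are represented by fixed, linearly independent outputs $y_1,\dots,y_Q\in\R^Q$. A network of width $m$ is a map
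\begin{equation}
	f_{\uZ}(x)=a_0+\sum_{k=1}^m a_k\,\sigma(w_k\cdot x+b_k)\,,\qquad \sigma(\xi)=\max\{0,\xi\}\,,
\end{equation}
with $a_k\in\R^Q$, $w_k\in\R^M$, $b_k\in\R$. These parameters are unrestricted, and form the vector $\uZ\in\R^K$, $K=m(M+1+Q)+Q$. For training inputs $x_j$ with labels $\omega_j\in\{1,\dots,Q\}$, the $\cL^2$ cost is
\begin{equation}
	\cC[\uZ]=\frac1{2N}\sum_{j=1}^N|f_{\uZ}(x_j)-y_{\omega_j}|^2\,.
\end{equation}
The network is underparametrized if $K<QN$.

The pairs $(x_j,\omega_j)$ are independent copies of a pair $(x,\omega)$, where $x=(t,x')\in\R\times\R^{M-1}$. We assume that $x'$ is a standard Gaussian vector independent of $(t,\omega)$, that the law of $(t,\omega)$ is fixed, and that $t$ has a bounded density. We write $p_i(t)=\PP(\omega=i\,|\,t)$. This includes Gaussian inputs with independent random labels, a linear rule with noisy labels, and a mixture of two Gaussian clusters with unit covariance at any fixed distance. All limits are taken in the regime
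\begin{equation}
	M\rightarrow\infty\,,\qquad N/M\rightarrow\infty\,,\qquad N\leq M^2\,.
\end{equation}
We write w.h.p. for ``with probability tending to $1$'', and $\tv$ for the total variation distance.

\subsection{Comparison model.}
Four neurons can produce the indicator function of a thin slab on the training set. A random input lies in an approximately Poisson number of such slabs. This suggests the following model for the output of a network.

Let $V$ be a real vector space in which $y_1,\dots,y_Q$ are linearly independent. By a {\em compound Poisson law} we mean the law $\mu$ of $Z=c+\sum_v n_v v$, where $c\in V$, the jumps $v$ run through a finite subset of $V\setminus\{0\}$, and the $n_v$ are independent Poisson variables. If $p$ is a probability vector, then $N$ independent samples of $\mu$ reproduce a given label sequence with frequencies $p$ with probability $e^{-NJ(\mu,p)}$, where
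\[
	J(\mu,p):=\sum_{i=1}^Q p_i\log\frac1{\mu(\{y_i\})}\,.
\]
Let $p_{i_*}$ be a largest component of $p$. We define
\begin{equation}\label{eq-kappa}
	\kappa(p):=\sum_{i\neq i_*}p_i\log\frac e{p_i}\,,\qquad
	\mu_p:=\text{law of }\; y_{i_*}+\sum_{i\neq i_*}n_i\,(y_i-y_{i_*})\,,
\end{equation}
where the $n_i$ are independent Poisson variables with means $p_i$. Then $J(\mu_p,p)=\kappa(p)$.

\begin{proposition}\label{prp-model}
Every compound Poisson law satisfies $J(\mu,p)\geq\kappa(p)$. If $i_*$ is unique and $J(\mu,p)\rightarrow\kappa(p)$ along a sequence of such laws, then $\tv(\mu,\mu_p)\rightarrow0$.
\end{proposition}

\begin{proof}
First consider a real valued $Z$ with $c=0$. Write $Z=Z_+-Z_-$ according to the signs of the jumps. Then $Z_+$ is a random walk $S_n$ with positive steps, evaluated at an independent Poisson time of some mean $\lambda$. For $\xi>0$, the events $\{S_n=\xi\}$ are disjoint, so that
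\[
	\PP(Z_+=\xi)\leq\max_{n\geq1}e^{-\lambda}\lambda^n/n!\leq 1/e\,.
\]
Conditioning on $Z_-$ or $Z_+$, we see that every nonzero atom of $Z$ has mass at most $1/e$; this is the Poisson limit of \cite[Theorem 1.8]{fks}. Let $\tau\in[0,1]$. The quantity $\tau\PP(Z_+=0)+\PP(Z_+=1)$ is at most $(\tau+\lambda)e^{-\lambda}$ if $\lambda\leq1$, and at most $(1+\tau)/e$ otherwise. Both bounds are at most $e^{\tau-1}$. Conditioning on $Z_-$ gives
\begin{equation}\label{eq-two-atoms}
	\tau\PP(Z=0)+\PP(Z=1)\leq e^{\tau-1}-\Big(e^{\tau-1}-\frac{1+\tau}e\Big)\PP(Z_->0)\,.
\end{equation}

In the general case, let $\mu_i=\mu(\{y_i\})$. We claim that there is an index $b$ with $\tau\mu_b+\sum_{i\neq b}\mu_i\leq e^{\tau-1}$ for all $\tau\in[0,1]$. If $c=y_b$, we apply \eqref{eq-two-atoms} to $F(Z)$, where $F$ is affine, $F(y_b)=0$, and $F(y_i)=1$ for $i\neq b$. If $c$ is none of the $y_i$, we choose $b$ such that $c$ lies outside the affine hull of $\{y_i\}_{i\neq b}$. Applying affine functions which vanish at $c$, we get $\sum_{i\neq b}\mu_i\leq1/e$ and $\mu_b\leq1/e$, and the claim follows. By Jensen's inequality,
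\begin{equation}\label{eq-jensen}
	p_b\log\mu_b+\sum_{i\neq b}p_i\log\frac{\mu_i}{p_i}
	\leq\log\Big(p_b\mu_b+\sum_{i\neq b}\mu_i\Big)\leq p_b-1\,.
\end{equation}
Hence $J(\mu,p)\geq\sum_{i\neq b}p_i\log(e/p_i)\geq\kappa(p)$, as $\xi\log(e/\xi)$ is strictly increasing on $[0,1]$.

Suppose that equality holds in the limit. Then $b=i_*$ eventually, and \eqref{eq-jensen} forces $\mu_b\rightarrow e^{-\lambda}$ and $\mu_i\rightarrow p_ie^{-\lambda}$ for $i\neq b$, where now $\lambda=1-p_b<1$. We may assume $\lambda>0$. Since $e^{-\lambda}>1/e$, we have $c=y_b$ eventually. By \eqref{eq-two-atoms}, jumps which decrease $F$ occur with probability $o(1)$, and $\PP(F(Z)=0)-\mu_b\rightarrow0$. So the jumps which preserve $F$ sum to zero with probability $1-o(1)$, and the mean number of jumps which increase $F$ tends to $\lambda$. If $S_n$ is the random walk of the latter, then
\[
	p_ie^{-\lambda}+o(1)=\sum_{n\geq1}e^{-\lambda}\frac{\lambda^n}{n!}\,\PP(S_n=y_i-y_b)\,,\qquad i\neq b\,.
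\]
The events on the right are disjoint for distinct pairs $(n,i)$, and $\lambda^n/n!\leq\lambda/2$ for $n\geq2$. Summing over $i$ shows that the terms with $n\geq2$ vanish in the limit. Thus $\lambda\PP(S_1=y_i-y_b)\rightarrow p_i$, which proves the second assertion.
\end{proof}

\subsection{The zero loss threshold.}
We assume that the label is not a function of $t$, so that $\kappa_*:=\E\,\kappa(p(t))>0$, and we set
\begin{equation}\label{eq-mstar}
	m_*:=\frac{4\,\kappa_*\,N}{M\log(N/M)}\,.
\end{equation}

\begin{theorem}\label{thm-threshold}
For every $\eps\in(0,1)$, the following holds w.h.p.
\begin{itemize}
\item[(i)] If $m\geq(1+\eps)m_*$, there exists $\uZ_*\in\R^K$ with $\cC[\uZ_*]=0$.
\item[(ii)] If $m\leq(1-\eps)m_*$, then $\inf_{\uZ\in\R^K}\cC[\uZ]>0$.
\end{itemize}
\end{theorem}

In \eqref{eq-mstar}, $4$ is the number of neurons per slab, $M\log(N/M)$ is the entropy of the direction of a slab, and $\kappa_*$ is the entropy needed per sample in the comparison model. The main work is to show that no other use of the neurons does better.

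\begin{remark}
For unstructured data with $Q$ equally likely labels, $\kappa_*=(1-\frac1Q)\log(eQ)$. For two Gaussian clusters of equal weight, $\kappa_*$ passes from $\frac12\log(2e)$ to $0$ as their distance goes from $0$ to $\infty$. In all cases, $K\sim4\kappa_*N/\log(N/M)\ll QN$ at the threshold. Clustering lowers the constant, but it is not needed for zero loss in an underparametrized network.
\end{remark}

\subsection{Minimizers at the threshold.}
Our second result shows that the comparison model describes every minimizer of nearly minimal width. Here, $x=(t,x')$ is a new input, independent of the training data.

\begin{theorem}\label{thm-structure}
Assume that $p(t)$ almost surely has a unique largest component, and that $m\leq(1+o(1))m_*$. For every $\eps>0$, w.h.p. all $\uZ$ with $\cC[\uZ]=0$ satisfy
\[
	\E\;\tv\big(\,\text{\rm law of $f_{\uZ}(x)$ given $t$}\,,\;\mu_{p(t)}\big)\leq\eps\,.
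\]
\end{theorem}

By Theorem \ref{thm-threshold}, this applies to the narrowest zero loss networks. By \eqref{eq-kappa}, their output is the Bayes prediction $y_{i_*}$ plus Poisson noise.

\begin{remark}
Let $Q=2$, and let the labels be obtained from a function of $t$ by independent flips of probability $q\in(0,\frac12)$. If inputs are classified by the output $y_i$ nearest to $f_{\uZ}(x)$, then every narrowest zero loss network disagrees with the noiseless rule with probability $1-e^{-q}+o(1)$.
\end{remark}

\subsection{Gradient descent flow.}
Below the threshold, Theorem \ref{thm-threshold} excludes the convergence of the cost to zero along any sequence of parameters. This includes the divergent orbits of $\partial_s\uZ=-\nabla_{\uZ}\cC$ discussed in \cite{cheewa}.

Above the threshold, we will construct $\uZ_*$ such that $w_k\cdot x_j+b_k\neq0$ for all $j,k$. Hence $\cC$ is a polynomial near $\uZ_*$, and satisfies a {\L}ojasiewicz inequality $|\nabla\cC|\geq c\,\cC^{1-a}$ there, with $0<a<1$, \cite{loj}. While an orbit stays in this neighborhood, its length is at most $\cC[\uZ(0)]^a/(ca)$. So the orbits from an open set of initial data converge to zero loss minimizers. We make no claim about orbits with random initial data.

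\subsection{Comparison with \cite{cheewa} and other earlier results.}
Counting parameters excludes zero loss for $K<QN$ if the $N$ outputs are generic vectors. It does not do so for class labels, because a ReLU network can be constant on open sets, and inputs in these sets do not impose independent equations. Theorem \ref{thm-threshold}(i) shows that \cite[Theorem 1.6]{cheewa} fails for Gaussian inputs with random class labels. After a rescaling of the weights, our minimizers also work for any smoothing of $\sigma$ which agrees with $\sigma$ outside a bounded interval.

For one hidden layer of threshold neurons, Baum \cite{baum} obtained width $O(N/M)$ from slabs through $M$ points each, and a counting lower bound of order $N/(M\log N)$. Width $O(N/M)$ also suffices for ReLU and smooth activations and arbitrary real outputs \cite{belm,madthr,matraf}. Our slabs contain on the order of $M\log(N/M)$ points each. Memorization with $o(N)$ parameters was known for specially chosen inputs \cite{sak}, and for deep networks \cite{vys}. For one hidden ReLU layer with fixed output weights, the replica method predicts a bounded number of samples per parameter \cite{nisohz}. The result closest to Theorem \ref{thm-structure} that we know is that of Harel et al.\ \cite{harel}, who prove upper bounds on the test error of minimal deep threshold networks with binary weights.

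\subsection{Notation and standard facts.}
We set
\[
	\ell:=\log(N/M)\,,\qquad D:=e^{\sqrt\ell}\,.
\]
All widths below are of order $N/(M\ell)$. Hence $m=o(M)$, and $\log m\leq\ell=(1+o(1))\log m$. A quantity is {\em negligible} if it is $O(e^{-c\ell^2})$; a sum of $e^{O(\ell\log\ell)}$ such terms is again negligible. We write $\varphi$ for the standard Gaussian density, $\zeta$ for a standard Gaussian vector, and $\|\cdot\|$ for the $L^2$ norm of a random variable.

For unit vectors, let $\dist(u,u')=\min|u\mp u'|$, and call $u,u'$ {\em adjacent} if $|u\cdot u'|>\ell^{-10}$. A family of unit vectors is {\em $R$-bounded} if $\sum_ku_ku_k^T\leq R\1$. In that case, any unit vector is adjacent to at most $R\ell^{20}$ members. We use the following facts.
\begin{itemize}
\item[(F1)] A Gaussian variable $\xi$ with any mean satisfies $\PP(|\xi|\leq r)\leq Cr/\|\xi\|$.
\item[(F2)] For at most $\ell$ pairwise non-adjacent $u_k$, and Borel sets $A_k$, the probability that $u_k\cdot\zeta\in A_k$ for all $k$ equals $(1+O(\ell^{-6}))\prod_k\PP(u_k\cdot\zeta\in A_k)$, up to a negligible error. (Compare the densities where all $|u_k\cdot\zeta|\leq\ell$.)
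\item[(F3)] For an $R$-bounded family, $\Var\sum_kF_k(u_k\cdot\zeta)\leq R\sum_k\Var\, F_k(u_k\cdot\zeta)$. (Expand in Hermite polynomials. By Schur's inequality, all entrywise powers of the Gram matrix have norm at most $R$.)
\item[(F4)] Let $X_k$ be independent, with finitely many values in a real vector space. The atoms of $\sum X_k$ have mass at most $C(\sum_k(1-\max_v\PP(X_k=v)))^{-1/2}$, by the Kolmogorov--Rogozin inequality \cite{rog}, applied after a generic projection to $\R$. Moreover, the law of $\sum X_k$ is within total variation distance $\sum_k\PP(X_k\neq0)^2$ of a compound Poisson law \cite{lecam}.
\end{itemize}

\section{Construction of zero loss minimizers}

It suffices to realize one indicator function at a time.

\begin{proposition}\label{prp-cover}
Let $\chi\in\{0,1\}$ be a fixed function of $(t,\omega)$, with $\pi(t)=\PP(\chi=1\,|\,t)$, and let $\eps>0$. Then w.h.p. there is a scalar network of width at most
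\[
	4\Big(\E\,\pi(t)\log\frac e{\pi(t)}+\eps\Big)\frac N{M\ell}
\]
which takes the value $\chi_j=\chi(t_j,\omega_j)$ at $x_j$, for all $j$.
\end{proposition}

\begin{proof}
We combine a second moment estimate with concentration, as in Frieze \cite{frieze}.

{\em Step 1: The slabs.} We choose a finite sum $\lambda(t)=\sum_r\beta_r\varphi(e_r(t))$, with $\beta_r>0$, affine functions $e_r$, and $e_0=0$, such that
\[
	\E\big[\lambda+\pi\log(1/\lambda)\big]\leq\E\big[\pi\log(e/\pi)\big]+\eps\,.
\]
To do so, take $\beta_0$ small, and approximate $\pi$ in $L^1$ of the law of $t$ by a positive combination of narrow Gaussians. The function $\lambda$ lies between two positive constants. The left hand side equals $\sum_r\kappa_r$, where
\[
	\kappa_r:=\E\Big[\beta_r\varphi(e_r(t))\Big(1+\frac\pi\lambda\log\frac1\lambda\Big)\Big]>0\,.
\]
We use $s_r=\lceil(1+\eps)\kappa_rN/(M\ell)\rceil$ slabs of kind $r$, and $s=\sum s_r$ slabs in total. If the $k$-th slab is of kind $r$ and has the unit vector $u_k\in\R^{M-1}$ as its direction, it is the set
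\[
	\big\{(t,x')\;:\;|u_k\cdot x'+e_r(t)|\leq\beta_r/(2s_r)\big\}\,.
\]
Given $t$, its probability is $q_k(t)=\beta_r\varphi(e_r(t))/s_r+O(s^{-2})$.

{\em Step 2: The directions.} Let $\vartheta=D/s$, and let $\cX$ be a maximal set of unit vectors which is $4\vartheta$-separated with respect to $\dist$. For each $v\in\cX$, we choose unit vectors $v^{(1)},\dots,v^{(s)}$ at distance $\vartheta$ from $v$, in orthogonal tangent directions. Let $o_1,\dots,o_s$ be a uniformly random orthonormal system, and let $v_k\in\cX$ be nearest to $o_k$. We set $u_k=v_k^{(k)}$ and $U=(u_1,\dots,u_s)$.

As $\dist(u_k,o_k)\leq5\vartheta=o(s^{-1/2})$, the family $U$ is $2$-bounded and has no adjacent pairs. Let $U'$ be an independent copy, and $T=\{k:u_k=u_k'\}$. Apart from these coincidences, any two of the $2s$ vectors have distance at least $\vartheta$. Revealing the vectors $o_k'$ one at a time, we find
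\begin{equation}\label{eq-overlap}
	\PP(T\supset T_0)\leq(C\vartheta)^{(M-s-1)|T_0|}\qquad\text{for every set }T_0\,.
\end{equation}

{\em Step 3: Poisson approximation.} Fix $U,U'$ and $t$. Among the $2s-|T|$ distinct slabs, let $H$ be the set of those containing $x$. For a set $A$ of slabs, let $P_A=\PP(A\subset H)$, and let $q_A$ be the product of their probabilities. We claim that, uniformly,
\begin{equation}\label{eq-poisson}
	\sum_{|S|\leq2}\big|\PP(H=S)-e^{-\E|H|}q_S\big|=O(\ell^{-3})\,.
\end{equation}

Let $n=\lceil3\log\ell\rceil$ and $|A|\leq n+2$. If $A$ contains no adjacent pair, (F2) compares $P_A$ with $q_A$. There are $O(s\ell^{20})$ adjacent pairs, and each lies in $H$ with probability $O(s^{-2}\vartheta^{-1})$. If we condition on $u\cdot x'$ for $i\leq n+2$ of the directions, then all but $8i$ of the others retain conditional variance at least $\frac12$, by $4$-boundedness. So the conditional expectation of the number of further slabs in $H$ is at most $8i+C\leq\ell$. Consequently, the sum of $P_A$ over the sets $A$ which contain an adjacent pair is $O(\ell^{n+21}/D)$. The same holds for $q_A$, and hence
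\[
	\sum_{|A|\leq n+2}|P_A-q_A|=O(\ell^{-6})\,.
\]
By the Bonferroni inequalities, $\PP(H=S)$ differs from the sum of $(-1)^{|A\setminus S|}P_A$ over $A\supset S$ with $|A\setminus S|<n$ by at most the sum of $P_A$ over $A\supset S$ with $|A\setminus S|=n$. The same is true for independent events, with $q_A$ in place of $P_A$. Since each $A$ contains $O(n^2)$ sets $S$, and $(\E|H|)^n/n!=O(\ell^{-3})$, we obtain \eqref{eq-poisson}. If $U=U'$, there are no adjacent pairs. The argument then gives $\PP(H=\{k\})=(1+o(1))e^{-\E|H|}q_k(t)$ for each $k$, up to a negligible error.

{\em Step 4: The second moment.} We condition on all $(t_j,\chi_j)$, and write $\lambda_j=\sum_kq_k(t_j)=\lambda(t_j)+o(1)$. We say that $U$ {\em fits} if each $x_j$ lies in exactly $\chi_j$ of its slabs. By \eqref{eq-poisson}, this has probability $P_0\,e^{O(N\ell^{-3})}$, where $P_0=\prod_j\lambda_j^{\chi_j}e^{-\lambda_j}$. Let
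\[
	L_k:=\sum_j\Big(q_k(t_j)+\1\{x_j\text{ lies in slab }k\}\log\frac1{\lambda_j}\Big)\,,\qquad
	B:=\frac{M\ell}{1+\eps/2}\,.
\]
Given that $U$ fits, the terms of $L_k$ are independent and bounded, with total variance $O(M\ell)$. By Step 3 and the law of large numbers for $(t_j,\chi_j)$, the conditional mean of $L_k$ is w.h.p.
\[
	(\kappa_r+o(1))\frac N{s_r}=(1+o(1))\frac{M\ell}{1+\eps}\,.
\]
By Bernstein's inequality, $\max_kL_k\leq B$ holds with conditional probability $1-o(1)$. Let $Z$ be the probability, with respect to $U$ alone, that $U$ fits and $\max_kL_k\leq B$. Then $\E Z\geq P_0\,e^{-CN\ell^{-3}}$.

To estimate $\E Z^2$, we fix $U,U'$ and bound the indicator of $\max_kL_k\leq B$ by $\prod_{k\in T}e^{B-L_k}$. Apart from the factor $e^{B|T|}$, the expectation then factorizes over $j$. Let $\nu_j=\sum_{k\in T}q_k(t_j)\leq\lambda_j$. By \eqref{eq-poisson}, up to errors $O(\ell^{-3})$, the $j$-th factor is
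\begin{align*}
	e^{-\nu_j}e^{-(2\lambda_j-\nu_j)}&=e^{-2\lambda_j}&&\text{if }\chi_j=0\,,\\
	e^{-\nu_j}e^{-(2\lambda_j-\nu_j)}\big(\lambda_j\nu_j+(\lambda_j-\nu_j)^2\big)&\leq\lambda_j^2e^{-2\lambda_j}&&\text{if }\chi_j=1\,.
\end{align*}
By \eqref{eq-overlap}, $\E e^{B|T|}\leq(1+e^B(C\vartheta)^{M-s-1})^s$. This tends to $1$, since $\log(1/\vartheta)\sim\ell$ and $s=o(M)$. Therefore,
\[
	\PP(Z>0)\geq(\E Z)^2/\E Z^2\geq e^{-CN\ell^{-3}}\,.
\]

{\em Step 5: Exact interpolation.} Let $\Xi$ be the minimum over $U$ of the number of $j$ for which $x_j$ does not lie in exactly $\chi_j$ slabs. Changing one $x_j'$ changes $\Xi$ by at most $1$. So McDiarmid's inequality \cite{mcd} gives $\PP(\Xi=0)\leq\exp(-2(\E\Xi)^2/N)$. Hence $\E\Xi=O(N\ell^{-3/2})$, and $\Xi=o(N/\ell)$ w.h.p.

For small $\tau>0$, the indicator of a slab $\{|h|\leq\beta\}$ agrees on the training set with
\[
	\tau^{-1}\big(\sigma(h+\beta+2\tau)-\sigma(h+\beta+\tau)-\sigma(h-\beta-\tau)+\sigma(h-\beta-2\tau)\big)\,.
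\]
We correct the remaining $\Xi$ values as in \cite{baum,belm}. Almost surely, any $M$ or fewer inputs lie on a hyperplane $\{h=0\}$ which contains no other input, and some affine function $g$ takes prescribed values on them. For $0<\tau'\ll\tau\ll1$, the function
\[
	\big(\sigma(h+\tau+\tau'g)-\sigma(h+\tau)-\sigma(h-\tau+\tau'g)+\sigma(h-\tau)\big)/\tau'
\]
equals $g$ at these inputs, and vanishes at all others. The total width is $4s+4\lceil\Xi/M\rceil=(4+o(1))s$. As $\eps$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-threshold}(i)]
We choose a step function $\iota:\R\rightarrow\{1,\dots,Q\}$ with finitely many steps, such that $p_{\iota(t)}(t)=\max_ip_i(t)$ outside a set of arbitrarily small probability. On the training set, $y_{\iota(t)}$ is realized by a bounded number of neurons. Moreover,
\[
	y_\omega=y_{\iota(t)}+\sum_{b\neq i}(y_i-y_b)\,\1\{\iota(t)=b,\ \omega=i\}\,.
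\]
We apply Proposition \ref{prp-cover} to each indicator. The constants $\E\,\pi\log(e/\pi)$ add up to $\E\sum_{i\neq\iota(t)}p_i\log(e/p_i)$, which is arbitrarily close to $\kappa_*$.
\end{proof}

\section{Local Poisson structure}\label{sec-local}

The affine piece of $f_{\uZ}$ at $x$ is a sum of fixed affine maps, which are switched on and off by the {\em gates} $\1\{w_k\cdot x+b_k>0\}$. We now show that such a sum either has no significant atoms, or is locally described by the comparison model.

Let $V$ be a real vector space, $V_0$ a subspace containing $y_1,\dots,y_Q$, and $R$ a fixed integer. In this section, constants may depend on $R$. For $\zeta\in\R^m$, let
\begin{equation}\label{eq-Phi}
	\Phi(\zeta)=c_0+\sum_kc_k\1\{h_k(\zeta)>0\}\,,\qquad h_k(\zeta)=u_k\cdot\zeta+b_k\,.
\end{equation}
We assume that there are at most $m$ indices $k$, that the $u_k$ are $R$-bounded unit vectors, that $c_k\in V\setminus\{0\}$, and that the following holds.
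\begin{itemize}
\item[(H)] If $c_k+c_l$ or $c_k-c_l$ lies in $V_0$, then $u_k=\pm u_l$. If it is zero, then $h_k=\pm h_l$.
\end{itemize}
For a set $A$ of indices, let $\diam A=\max_{k,l\in A}\dist(u_k,u_l)$. A subspace $E\subset\R^m$ is {\em $\nu$-adapted} if, for each set $A$ of $\nu$ indices, all $u_k$ with $k\in A$ are within $3\,\diam A$ of $E$.

\begin{lemma}\label{lem-adapted}
There are a $4$-adapted subspace $E_4$ and a $3$-adapted subspace $E_3$ with $3\dim E_4+\dim E_3\leq m$.
\end{lemma}

\begin{proof}
We go through the sets of four indices in order of increasing diameter. We select a set if its distance from all previously selected sets exceeds its diameter. In each of the $n$ selected sets, we pick one member of a triple of minimal diameter. Let $E_4$ be spanned by the corresponding $u_k$. Let $E_3$ be spanned by $E_4$ and the at most $m-4n$ vectors which belong to no selected set. This gives the bound on the dimensions.

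Every set $A$ of four indices is within $\diam A$ of a selected set of no larger diameter, so $E_4$ is $4$-adapted. Now let $A$ be a triple. If it has a member in no selected set, the required bound is clear. If it lies in one selected set, it meets the minimal triple of that set. Otherwise, it meets two selected sets, and the later one has diameter less than $\diam A$. In both cases, its vectors are within $2\,\diam A$ of $E_3$.
\end{proof}

For a subspace $E$ with orthoprojector $P_E$, we set
\begin{equation}\label{eq-Delta}
	\eta:=\exp(-\ell^{4/5})\,,\qquad\Delta:=\eta^2\big(P_{E^\perp}+m^{-2}P_E\big)\,.
\end{equation}
We reveal $\zeta$ gradually, by a centered Gaussian process with independent increments. It runs through $\zeta^\rho$, as $\rho$ decreases from $1$ to $\eta$, then through $\zeta^\Delta$, and ends at $\zeta$. The covariance of $\zeta-\zeta^\rho$ is $\rho^2\1$, and that of $\zeta-\zeta^\Delta$ is $\Delta$.

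\begin{proposition}\label{prp-local}
Let $\nu\in\{3,4\}$, and let $E$ be $\nu$-adapted. There exist $\rho\in[\eta,1]$ and a $V$-valued function $\Psi$ of $(\zeta^\rho,\zeta^\Delta)$ with the following properties.
\begin{itemize}
\item[(a)] There are compound Poisson laws $\mu$, depending on $\zeta^\rho$, whose expected total variation distance from the law of $\Psi$ given $\zeta^\rho$ is $o(1)$.
\item[(b)] $\PP\big(\Phi(\zeta)\in\{y_1,\dots,y_Q\},\ \Psi\neq\Phi(\zeta)\big)=o(1)$.
\item[(c)] If $\nu=3$, then $\PP\big(\Psi\neq0,\ \Psi\neq\Phi(\zeta)\big)=o(1)$.
\end{itemize}
For fixed $R$, the errors are uniform in $\Phi$ and $E$.
\end{proposition}

\begin{proof}
Gates with $|b_k|>\ell$ are constant outside a negligible event, and we absorb them into $c_0$. Let $d(k,l)=\min\|h_k(\zeta)\mp h_l(\zeta)\|$, so that $d(k,l)\geq\dist(u_k,u_l)$. The {\em clusters} are the connected components of the graph $\{d\leq1/D\}$. By $R$-boundedness, a cluster has at most $R$ elements. Replacing $h_k$ by $-h_k$ only changes $c_0$ and the sign of $c_k$. So we may assume that $\|h_k-h_l\|=d(k,l)\leq R/D$ within each cluster.

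For a subset $B$ of a cluster $I$, let $\Phi_B=\sum_{k\in B}c_k\1\{h_k>0\}$. We call $B$ {\em charged} if $\sum_{k\in B}c_k\neq0$, and define
\[
	G_I:=\max\{\,d(B,I\setminus B)\;:\;B\subset I\text{ charged}\,\}\,,
\]
with $G_I=\infty$ if $I$ is charged. Let $\varphi_I=\varphi(b_k)$ for some $k\in I$; the choice of $k$ only affects a factor $1+o(1)$. For $0<\rho\leq D^{-4}$, let
\[
	g_I:=\min\{G_I,\rho\}\,,\qquad\Lambda(\rho):=\sum_I\varphi_Ig_I\,.
\]
In Steps 1 to 3, we fix any such $\rho$ with $\Lambda(\rho)=O(1)$. We write $\zeta=\zeta^\rho+\rho\zeta'$, with $\zeta'$ standard and independent of $\zeta^\rho$, and set $s_k=h_k(\zeta^\rho)$. Let
\[
	X_I:=\begin{cases}\Phi_I(\zeta)&\text{if }G_I\leq\rho\,,\\ \Phi_I(\zeta)-\Phi_I(\zeta^\rho)&\text{if }G_I>\rho\,,\end{cases}
	\qquad q_I:=\PP(X_I\neq0\,|\,\zeta^\rho)\,.
\]
Then $\Phi(\zeta)=\Phi^0+\sum_IX_I$, where $\Phi^0$ is a function of $\zeta^\rho$.

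{\em Step 1: The probability that $X_I\neq0$.} If $X_I\neq0$ and $G_I\leq\rho$, then $\{k\in I:h_k(\zeta)>0\}$ is charged. Hence $h_k(\zeta)>0\geq h_l(\zeta)$ for some $k,l\in I$ with $d(k,l)\leq G_I$. If $X_I\neq0$ and $G_I>\rho$, some gate of $I$ differs at $\zeta$ and $\zeta^\rho$. In both cases $|h_k(\zeta)|\leq|\xi|$, where $\xi$ is $(h_k-h_l)(\zeta)$ or $\rho u_k\cdot\zeta'$, and $\|\xi\|\leq g_I$.

The covariance $\alpha$ of $\xi$ and $h_k(\zeta)$ satisfies $|\alpha|\leq\|\xi\|^2$. The variable $\xi'=\xi-\alpha h_k(\zeta)$ is independent of $h_k(\zeta)$ and has norm at most $2\|\xi\|$. The event in question implies $|h_k(\zeta)|\leq2|\xi'|$, and the density of $h_k(\zeta)$ at $s$ is at most $\varphi(b_k)e^{\ell|s|}$. Therefore,
\begin{equation}\label{eq-flip}
	\PP(|h_k(\zeta)|\leq|\xi|)\leq C\varphi_I\|\xi\|\,,\qquad\text{and hence}\qquad\E q_I\leq C\varphi_Ig_I\,.
\end{equation}
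Moreover, outside a negligible event, all these variables satisfy $|\xi|\leq\ell\|\xi\|$, so that
\begin{equation}\label{eq-near}
	X_I\neq0\quad\Longrightarrow\quad|h_k(\zeta)|\leq\ell g_I\ \text{ for some }k\in I\,.
\end{equation}

{\em Step 2: Exceptional clusters.} We call $I$ {\em active} if $|s_k|\leq2\ell\rho$ for some $k\in I$. We call it {\em regular} if no direction of $I$ is adjacent to a direction of another active cluster, and if $|s_l-s_{l'}|\geq d(l,l')/D$ for all $l,l'\in I$. Let $\cG$ be the set of clusters which are active and regular. It is determined by $\zeta^\rho$.

Let $k\in I$, and condition on a value of $s_k$ with $|s_k|\leq3\ell\rho$. For $l\notin I$ and $\alpha=u_k\cdot u_l$, the variable $s_l-\alpha s_k$ is independent of $s_k$. Since $1-|\alpha|\leq\|h_l-\alpha h_k\|$ and $\|h_k\|\leq2\ell$, we have
\[
	1/D\leq d(k,l)\leq3\ell\,\|h_l-\alpha h_k\|\,.
\]
By (F1), the conditional probability of $|s_l|\leq2\ell\rho$ is $O(\ell^2D^{-3})$. Only $O(\ell^{20})$ indices $l$ matter for regularity. For $l,l'\in I$, we have $|u_k\cdot(u_l-u_{l'})|\leq(R/D)\,d(l,l')$, because $u_l-u_{l'}$ is orthogonal to $u_l+u_{l'}$. So the conditional norm of $s_l-s_{l'}$ is $(1+o(1))d(l,l')$. By (F1) and Markov's inequality, for $0<\delta<1$,
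\begin{equation}\label{eq-gaps}
	\delta\,d(l,l')\leq|s_l-s_{l'}|\leq d(l,l')/\delta\qquad\text{for all }l,l'\in I
\end{equation}
holds with conditional probability at least $1-C\delta$. In particular, $I$ is regular with conditional probability $1-O(1/D)$.

The last conclusion persists if we condition instead on a value of $h_k(\zeta)$ in $[-\ell\rho,\ell\rho]$. Indeed, then $|s_k|\leq3\ell\rho$ outside a negligible event, and $\zeta^\rho$ is independent of $h_k(\zeta)$ given $s_k$. By \eqref{eq-near}, clusters with $X_I\neq0$ are active outside a negligible event, and
\begin{equation}\label{eq-good}
	\PP(X_I\neq0\text{ for some }I\notin\cG)\leq C\ell\Lambda(\rho)/D+o(1)=o(1)\,.
\end{equation}

{\em Step 3: Conditional independence.} We fix $\zeta^\rho$, and let $I\in\cG$. Outside a negligible event, regularity gives
\begin{equation}\label{eq-order}
	\big|(h_k-h_l)(\zeta)-(s_k-s_l)\big|\leq\ell\rho\,d(k,l)\leq D^{-2}|s_k-s_l|\qquad\text{for }k,l\in I\,.
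\end{equation}
So the $h_k(\zeta)$ are ordered in the same way as the $s_k$. The possible positions of $0$ in this order define at most $R+1$ events, the {\em cells} of $I$, and each cell determines $X_I$.

Up to negligible events, the two extreme cells are half-spaces, and the cell between consecutive values $s_k>s_l$ is $\{h_k(\zeta)>0\geq h_l(\zeta)\}$. If $s_k-s_l>2\ell\rho$, one of these two gates is constant outside a negligible event, so this cell is again a half-space or negligible. Otherwise, by \eqref{eq-order}, the cell lies between the two slabs
\[
	\{0<s_k+\rho u_k\cdot\zeta'\leq(1\pm D^{-2})(s_k-s_l)\}\,.
\]
Their probabilities agree up to a factor $1+o(1)$ and a negligible error. Directions from different clusters of $\cG$ are not adjacent. By (F2), the probability of an intersection of a bounded number of cells from different clusters is therefore $1+o(1)$ times the product of their probabilities, up to a negligible error.

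Let the {\em mark} of $I$ be its cell if $X_I\neq0$ on that cell, and let it be empty otherwise. Suppose that $\sum q_I\leq A$. Then more than $n$ marks are non-empty with probability at most $A/n$. For each configuration with at most $n$ non-empty marks, we expand the condition that all other marks be empty by inclusion-exclusion up to order $n$. The Bonferroni remainders add up to at most $e^AA^n/n!+o(1)$. We let $\ell\rightarrow\infty$, and then $n\rightarrow\infty$. This shows that the joint law of the marks is within total variation distance $o(1)$ of the product of its marginals. As $\E\sum q_I=O(1)$ by \eqref{eq-flip}, we may from now on treat the marks of the clusters in $\cG$ as independent given $\zeta^\rho$, with an error $o(1)$.

It suffices to prove the proposition along sequences for which $\Lambda(D^{-4})$ either tends to infinity or remains bounded.

{\em Step 4: The case $\Lambda(D^{-4})\rightarrow\infty$.} We show that $\sup_v\PP(\Phi(\zeta)=v)\rightarrow0$. Then $\Psi=0$ has all the required properties.

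Fix a large $\lambda$ and a small $\delta$, and choose $\rho$ with $\Lambda(\rho)=\lambda$. If $g_I>0$, the graph $\{d<g_I\}$ on $I$ has a charged component $B$, by the definition of $G_I$. It has diameter at most $Rg_I$ with respect to $d$, and $d(B,I\setminus B)\geq g_I$. We pick $k(I)\in B$, and set
\[
	Y=\sum_I\frac{g_I}\rho\,\1\{|s_{k(I)}|\leq\rho\}\,.
\]
Then $\E Y=(2+o(1))\lambda$, and $\Var\,Y\leq R\,\E Y$ by (F3). We discard the terms for which $I$ is not regular or violates \eqref{eq-gaps}. By Step 2, their expected sum is at most $(C\delta+o(1))\lambda$. So the remaining terms sum to at least $\lambda/2$, with probability at least $1-C\delta-C/\lambda-o(1)$.

Let $I$ be a remaining cluster; then $I\in\cG$. In the order given by the $s_k$, the set $B$ splits into maximal runs of consecutive indices, and one of these runs is charged. Hence $X_I$ takes different values on the two cells next to this run. By \eqref{eq-gaps}, both cells have width at least $\delta g_I$, and border on a gate with $|s_k|\leq(1+R/\delta)\rho$. So both have conditional probability at least $c_\delta g_I/\rho$, up to a negligible error. By \eqref{eq-good}, Step 3 and (F4),
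\[
	\sup_v\PP(\Phi(\zeta)=v)\leq C\delta+C/\lambda+C_\delta/\sqrt\lambda+o(1)\,.
\]
We let $\lambda\rightarrow\infty$, and then $\delta\rightarrow0$.

{\em Step 5: The case $\Lambda(D^{-4})=O(1)$.} By the pigeonhole principle, there is $\rho=D^{-4i}\geq\eta$, with $2\leq i\leq\ell^{1/4}$, such that the clusters with $\rho D^{-2}<G_I\leq\rho D^2$ contribute $o(1)$ to $\Lambda(D^{-4})$. The clusters with $G_I>\rho D^2$ contribute $O(D^{-2})$ to $\Lambda(\rho)$. Let $\cG'$ consist of the $I\in\cG$ with $G_I\leq\rho D^{-2}$. By \eqref{eq-flip} and \eqref{eq-good},
\begin{equation}\label{eq-thin}
	\Phi(\zeta)=\Phi^0+\sum_{I\in\cG'}\Phi_I(\zeta)\qquad\text{with probability }1-o(1)\,.
\end{equation}
By \eqref{eq-near}, $q:=\max_{I\in\cG'}q_I$ tends to $0$ in probability.

We split each $I\in\cG'$ into {\em groups}, the components of the graph $\{d\leq D^2G_I\}$. By the definition of $G_I$, no group is charged. So no group is a singleton, and (H) shows that $\Phi_B=0$ for a group $B$ of two elements. For a group of three elements, every nonzero value of $\Phi_B$ is of the form $\pm c_k$ with $k\in B$.

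The argument for \eqref{eq-near} applies to each group. Thus, outside a negligible event, $\Phi_B(\zeta)\neq0$ implies $|h_k(\zeta)|\leq\ell G_I$ for some $k\in B$. For $k,l$ in different groups of $I$, regularity and \eqref{eq-order} give $|(h_k-h_l)(\zeta)|>DG_I/2$. So at most one group of each cluster contributes to \eqref{eq-thin}. We define
\[
	\widetilde\Psi:=\Phi^0+\sum_{|B|\geq\nu}\Phi_B(\zeta)\,,\qquad\Psi:=\Phi^0+\sum_{|B|\geq\nu}\Phi_B(\zeta^\Delta)\,,
\]
where $B$ runs through the groups of the clusters in $\cG'$. The contribution of $I$ to $\widetilde\Psi$ is a function of its mark, and vanishes if the mark is empty. Since $\sum_{I\in\cG'}q_I^2\rightarrow0$ in probability, (F4) gives (a) for $\widetilde\Psi$. For $\nu=3$, \eqref{eq-thin} gives (b) and (c) for $\widetilde\Psi$.

For $\nu=4$, we must show that a group of three elements is unlikely to contribute when $\Phi(\zeta)\in V_0$. If it does so in the cluster $I$, then $\Phi(\zeta)-X_I\in\pm c_k+V_0$ for some $k\in I$. For independent marks, the conditional probability that this happens in some cluster is at most
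\[
	\sum_{I\in\cG'}q_I\sum_{k\in I}\PP(\Phi-X_I\in\pm c_k+V_0)
	\leq\frac q{1-q}\sum_k\PP(\Phi\in\pm c_k+V_0)\leq\frac{Rq}{1-q}\,.
\]
In the last step, we used (H): For a given value of $\Phi$, all indices $k$ in question have parallel directions, so there are at most $R$ of them. This proves (b) for $\widetilde\Psi$.

Finally, let $k$ belong to a group of $I$ with at least $\nu$ elements. As $E$ is $\nu$-adapted, $\xi=u_k\cdot(\zeta-\zeta^\Delta)$ satisfies $\|\xi\|\leq\eta(3RD^2G_I+1/m)$. Its covariance with $h_k(\zeta)$ is $\|\xi\|^2$, so the first estimate in \eqref{eq-flip} applies to it. Therefore,
\[
	\PP(\Psi\neq\widetilde\Psi)\leq C\eta\,(D^2\Lambda(\rho)+1)=o(1)\,.\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm-threshold}(ii) and Theorem \ref{thm-structure}}

By adding neurons with $a_k=0$, we may assume that $m\sim(1-\eps)m_*$ in Theorem \ref{thm-threshold}(ii), and $m\sim m_*$ in Theorem \ref{thm-structure}.

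\subsection{An entropy inequality.}
Let $\PP$ be the law of $(t,\omega,z)$, where $z\in\R^m$ is standard Gaussian and independent of $(t,\omega)$. For a matrix $U\in\R^{m\times(M-1)}$ with orthonormal rows, let $\widehat\PP$ be the smoothed empirical law of
\begin{equation}\label{eq-emp}
	(t,\omega,z)=\big(t_j,\ \omega_j,\ (1-m^{-6})^{1/2}\,Ux_j'+m^{-3}\xi\big)\,,
\end{equation}
where $j$ is uniform in $\{1,\dots,N\}$, and $\xi$ is standard Gaussian. When we introduce auxiliary random variables under $\PP$, we give them the same conditional law given $(t,\omega,z)$ under $\widehat\PP$.

Let $0\leq\Gamma\leq\1$ be a deterministic matrix. Suppose that, under $\PP$, the vector $\bar z$ is Gaussian and $z-\bar z$ is centered with covariance $\Gamma$. A {\em test of resolution $\Gamma$} is a bounded function $T$ of $(t,\omega,\bar z)$ and of auxiliary variables, all of which are jointly independent of $z-\bar z$. The proof of the next lemma follows the PAC-Bayesian method \cite{mca}.

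\begin{lemma}\label{lem-entropy}
Fix a deterministic family of $e^{o(N)}$ uniformly bounded tests. Then w.h.p., uniformly in these tests and in $U$,
\[
	\widehat\E\,T\leq\log\E\,e^T+\frac M{2N}\min\big\{\log\det\Gamma^{-1},\,6m\ell\big\}+o(1)\,.
\]
\end{lemma}

\begin{proof}
Replacing $T$ by its conditional expectation given $(t,\omega,\bar z)$ preserves $\widehat\E T$, and does not increase $\E e^T$. We may realize $\bar z$ as $(\1-\Gamma)^{1/2}Y$, where $Y=(\1-\Gamma)^{1/2}z+\Gamma^{1/2}\xi'$ with independent standard Gaussian $\xi'$. So we may assume $T=T(t,\omega,Y)$. Under $\widehat\PP$, given $j$, the law of $Y$ is that of
\[
	(\1-\Gamma')^{1/2}Ux_j'+\Gamma'^{1/2}\xi\,,\qquad\text{where}\quad\1-\Gamma'=(1-m^{-6})(\1-\Gamma)\,.
\]
We note that $\Gamma'\geq\Gamma$ and $\Gamma'\geq m^{-6}\1$.

Let $M'=M-1$, and let $\Pi$ be the law of an $m\times M'$ matrix $G$ with independent $N(0,1/M')$ entries. Let $\Pi_U$ be the law of $A=(\1-\Gamma')^{1/2}U+\Gamma'^{1/2}G$. Its relative entropy with respect to $\Pi$ equals $\frac{M'}2\log\det\Gamma'^{-1}$. We set
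\[
	F(A)=\sum_jT(t_j,\omega_j,Ax_j')-N\log\E\,e^{T(t,\omega,Ax')}\,.
\]
The expectation of $\int e^Fd\Pi$ over the training data is $1$. So w.h.p., $\int e^Fd\Pi\leq e^{o(N)}$ for all tests in the family. The Gibbs variational principle then gives, for all $U$,
\[
	\int F\,d\Pi_U\leq\frac{M'}2\log\det\Gamma'^{-1}+o(N)\,.
\]
Under $\Pi_U$, the vector $Ax'$ has the law of $(\1-\Gamma')^{1/2}Ux'+r\,\Gamma'^{1/2}\xi$, with $r=|x'|/\sqrt{M'}$. Replacing $r$ by $1$ changes this law by at most $C\sqrt m\,|r-1|$ in total variation. This bound is independent of $U$ and $T$, and has mean $O(\sqrt{m/M})=o(1)$. Applying Jensen's inequality to the logarithm, we get $\int Fd\Pi_U\geq N(\widehat\E T-\log\E e^T-o(1))$ w.h.p.
\end{proof}

We apply the lemma with $\Gamma=0$ and $T=L\1_A$, for arbitrarily large constants $L$. Since $mM\ell=O(N)$, any deterministic family of $e^{o(N)}$ events $A$ satisfies, w.h.p. and uniformly in $U$,
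\begin{equation}\label{eq-contig}
	\max_A\PP(A)=o(1)\quad\Longrightarrow\quad\max_A\widehat\PP(A)=o(1)\,.
\end{equation}

\subsection{Reduction to sums of gates.}
The dimension count of \cite{cheewa} enters in the following form.

\begin{lemma}\label{lem-flat}
Almost surely, every sequence with $\cC[\uZ^n]\rightarrow0$ has a subsequence with the following properties. The sets $S_j=\{k:w_k^n\cdot x_j+b_k^n>0\}$ do not depend on $n$. For all but $Q(m+1)(M+1)$ indices $j$, the affine map $x\mapsto a_0^n+\sum_{k\in S_j}a_k^n(w_k^n\cdot x+b_k^n)$ converges to the constant map $y_{\omega_j}$.
\end{lemma}

\begin{proof}
We fix the labels, the sets $S_j$, and one component $i$ of $\R^Q$. Consider the linear equations
\[
	\Big(c_0+\sum_{k\in S_j}c_k\Big)(x_j)=(y_{\omega_j})_i
\]
for arbitrary scalar affine functions $c_0,\dots,c_m$. There are $K'=(m+1)(M+1)$ unknowns. Let $A$ be a set of more than $K'$ indices $j$. The tuples $(c,(x_j)_{j\in A})$ for which the functions in parentheses are non-constant and satisfy these equations, for all $j\in A$, form a manifold of dimension $K'+(M-1)|A|<M|A|$. Its projection to the inputs is a null set. So almost surely, for every solution, all but $K'$ of these functions are constant.

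Along a subsequence with fixed $S_j$, the networks $\uZ^n$ solve this linear system up to errors which tend to zero. Hence their distance from the set of exact solutions tends to zero. We pass to a further subsequence to fix the exceptional indices.
\end{proof}

We now associate a sum of gates to any sequence of networks. After passing to a subsequence and absorbing constant neurons into $a_0^n$, we may rescale to $|w_k^n|=1$, and assume that $w_k^n\rightarrow w_k$ and $b_k^n\rightarrow b_k\in[-\infty,\infty]$. Let $V$ be the space of sequences of affine maps $\R^M\rightarrow\R^Q$, modulo the sequences which tend to zero. Let $V_0$ consist of the classes of sequences of constant maps. Let $c_0$ and $c_k$ be the classes of $a_0^n$ and of $a_k^n(w_k^n\cdot x+b_k^n)$. If $|b_k|>m$, we replace the gate by the constant $\1\{b_k>0\}$, and absorb the term into $c_0$. We also discard the terms with $c_k=0$.

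For the remaining indices, $c_k\pm c_l\in V_0$ implies that $w_k$ and $w_l$ agree up to sign. Indeed, otherwise $a_k^n\rightarrow0$, and so $c_k=0$. In the same way, $c_k\pm c_l=0$ implies that $(w_k,b_k)$ and $(w_l,b_l)$ agree up to sign.

We write $w_k=(\alpha_k,U^Tv_k)$ with $U$ as above and $v_k\in\R^m$. By a fixed odd map, we round $(\alpha_k,v_k,b_k)$ to a set of cardinality $e^{O(m\ell)}$, with error at most $m^{-3}$, keeping $\alpha_k^2+|v_k|^2=1$. We round $(\alpha_k,v_k)$ and $b_k$ separately, so that both properties just stated are preserved. With the rounded values, let
\[
	h_k(t,z)=\alpha_kt+v_k\cdot z+b_k\,,\qquad\Phi(t,z)=c_0+\sum_kc_k\1\{h_k(t,z)>0\}\,.
\]

The {\em type} of $\Phi$ consists of the list of the $h_k$, and the set of linear relations among $c_0$, the $c_k$ and the $y_i$ which have integer coefficients in $[-m,m]$. This set is determined by at most $m+1+Q$ of its members which span it. So there are $e^{O(m^2\ell)}=e^{o(N)}$ types. If $v$ is a combination of the $y_i$ with such coefficients, the event $\{\Phi=v\}$ depends only on the type. We fix one representative of each type, independently of the training data. All tests below are built from these representatives, so Lemma \ref{lem-entropy} applies to all types at once.

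Under $\PP$, the $h_k$ have uniformly bounded densities. Hence the event
\begin{equation}\label{eq-round}
	|t|\leq\ell\,,\qquad|z|\leq2\sqrt m\,,\qquad\min_k|h_k(t,z)|\geq m^{-2}
\end{equation}
has probability $1-o(1)$. By \eqref{eq-contig}, the same holds under $\widehat\PP$. If, in addition, $|\xi|\leq2\sqrt m$ in \eqref{eq-emp}, then rounding and smoothing change the arguments of the gates by $O(m^{-5/2})$. So the gates at $(t,z)$, including the constant ones, agree with those of $\uZ^n$ at $x_j$ for large $n$. As $mM=o(N)$, Lemma \ref{lem-flat} shows that w.h.p., every sequence with $\cC[\uZ^n]\rightarrow0$ yields a type and a matrix $U$ with
\begin{equation}\label{eq-fit}
	\widehat\PP\big(\Phi(t,z)=y_\omega\big)=1-o(1)\,.
\end{equation}
The error is uniform over all such sequences.

\subsection{Reduction to bounded families.}
The $v_k$ need not form an $R$-bounded family. We achieve this by conditioning, with a variant of Forster's radial isotropic position \cite{for}.

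\begin{lemma}\label{lem-forster}
For every $R\geq2$, there is a matrix $0<\Gamma_1\leq\1$ with $\log\det\Gamma_1^{-1}\leq13m\ell/R$ and the following property. If $d_k=|\Gamma_1^{1/2}v_k|$, then the vectors $u_k=\Gamma_1^{1/2}v_k/d_k$ with $d_k\geq m^{-3}$ are $R$-bounded.
\end{lemma}

\begin{proof}
On $\{0<\Gamma\leq\1\}$, the function
\[
	\frac R2\log\det\Gamma-\sum_k\log\big(v_k^T\Gamma v_k+m^{-6}\big)
\]
tends to $-\infty$ as $\det\Gamma\rightarrow0$, so it has a maximizer $\Gamma_1$. Comparison with $\Gamma=\1$ gives $\frac R2\log\det\Gamma_1^{-1}\leq6m\ell+1$. For a unit vector $u$, we differentiate along $\Gamma_1^{1/2}(\1-\tau uu^T)\Gamma_1^{1/2}$, $\tau\geq0$, at $\tau=0$. This gives $\sum_k(u\cdot\Gamma_1^{1/2}v_k)^2/(d_k^2+m^{-6})\leq R/2$, which implies the claim.
\end{proof}

Under $\PP$, we write $z=z_1+\Gamma_1^{1/2}\zeta$ with independent Gaussian vectors $z_1,\zeta$. We evaluate the gates with $d_k<m^{-3}$ at $z_1$ in place of $z$; by \eqref{eq-round}, this changes $\Phi$ with probability $o(1)$. For each value of $(t,z_1)$, we then obtain a function of $\zeta$ of the form \eqref{eq-Phi} which satisfies (H). Its directions $u_k$ do not depend on $(t,z_1)$, and hence neither do the spaces $E_3,E_4$ of Lemma \ref{lem-adapted}.

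\subsection{Conclusion of the proofs.}
For $0<\delta<1$, let
\[
	J_\delta(\mu,p)=\sum_ip_i\log\frac1{\mu(\{y_i\})+\delta}\,,\qquad\kappa_\delta(p)=\inf_\mu J_\delta(\mu,p)\,,
\]
where $\mu$ runs through the compound Poisson laws. For fixed $p$, the function $\prod_i\mu_i^{p_i}$ is uniformly continuous on $[0,2]^Q$. So Proposition \ref{prp-model} implies that $\kappa_\delta(p)$ increases to $\kappa(p)$ as $\delta\downarrow0$. Hence $\E\kappa_\delta(p(t))\rightarrow\kappa_*$.

We fix $R$ and $\delta$. For each type and each $\nu\in\{3,4\}$, we apply Proposition \ref{prp-local} with $E=E_\nu$, conditionally on $(t,z_1)$. We denote the resulting objects by $\rho$, $\Psi_\nu$ and $\mu^{(\nu)}$. Let $\cF$ be generated by $(t,z_1,\zeta^\rho)$, and set
\[
	\pi_i=\PP(\Psi_\nu=y_i\,|\,\cF)\,,\qquad S=\log\frac1{\pi_\omega+\delta}\,.
\]
Under $\PP$, the label is independent of all Gaussian variables, given $t$. So property (a) gives
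\begin{equation}\label{eq-ES}
	\E S=\E J_\delta(\mu^{(\nu)},p(t))+o(1)\,.
\end{equation}

Assume that the type and $U$ satisfy \eqref{eq-fit}. By property (b) and \eqref{eq-contig}, we have $\widehat\PP(\Psi_\nu=y_\omega)=1-o(1)$. The test
\[
	T=S+\log\big(\1\{\Psi_\nu=y_\omega\}+\delta\big)
\]
satisfies $\E e^T=1$. Its resolution is $\Gamma=\Gamma_1^{1/2}\Delta\Gamma_1^{1/2}$, and by \eqref{eq-Delta} and Lemma \ref{lem-forster},
\[
	\log\det\Gamma^{-1}\leq13m\ell/R+2m\ell^{4/5}+2\ell\dim E_\nu\,.
\]
Lemma \ref{lem-entropy} therefore gives
\[
	\widehat\E S\leq\frac{M\ell}N\dim E_\nu+\frac CR+o(1)\,,
\]
where $C$ does not depend on $R$. Next, we use the test $T=-R^{-1/2}S$, which has resolution $\eta^2\Gamma_1$. Since $S$ is bounded in terms of $\delta$, we have $\log\E e^T\leq-R^{-1/2}\E S+C_\delta/R$. So Lemma \ref{lem-entropy} gives $\E S\leq\widehat\E S+C_\delta R^{-1/2}+o(1)$. We combine these two estimates with \eqref{eq-ES} and Lemma \ref{lem-adapted}, and obtain
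\begin{equation}\label{eq-main}
	3\,\E J_\delta(\mu^{(4)},p(t))+\E J_\delta(\mu^{(3)},p(t))\leq\frac{mM\ell}N+\frac{C_\delta}{\sqrt R}+o(1)\,.
\end{equation}
This holds w.h.p., simultaneously for all types which arise from sequences with $\cC[\uZ^n]\rightarrow0$.

\begin{proof}[Proof of Theorem \ref{thm-threshold}(ii)]
The left hand side of \eqref{eq-main} is at least $4\,\E\kappa_\delta(p(t))$, while $mM\ell/N\rightarrow4(1-\eps)\kappa_*$. If we choose $\delta$ small, and then $R$ large, \eqref{eq-main} is false for large $M$. So w.h.p., there is no sequence with $\cC[\uZ^n]\rightarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-structure}]
By the second part of Proposition \ref{prp-model}, there are $\delta_0,\eps'>0$ such that the following holds for all $t$ outside a set of probability $\eps$: If $\delta\leq\delta_0$, and a compound Poisson law satisfies $J_\delta(\mu,p(t))<\kappa(p(t))+\eps'$, then $\tv(\mu,\mu_{p(t)})\leq\eps$.

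Let $\cC[\uZ]=0$. We apply \eqref{eq-main} to the constant sequence $\uZ^n=\uZ$. As $mM\ell/N\rightarrow4\kappa_*$,
\[
	\E\big[J_\delta(\mu^{(3)},p(t))-\kappa_\delta(p(t))\big]\leq4\big(\kappa_*-\E\kappa_\delta(p(t))\big)+\frac{C_\delta}{\sqrt R}+o(1)\,.
\]
The integrand is nonnegative, and for suitable $\delta\leq\delta_0$ and $R$, the right hand side is eventually less than $\eps\eps'$. By Markov's inequality, $\E\,\tv(\mu^{(3)},\mu_{p(t)})\leq3\eps$.

The law $\mu_p$ is supported on the affine hull of the $y_i$, which does not contain $0$. So properties (a) and (c) give $\PP(\Psi_3\neq\Phi)\leq3\eps+o(1)$. Hence the law of $\Phi$ given $t$ is, on average, within $6\eps+o(1)$ of $\mu_{p(t)}$. Up to $o(1)$, this distance depends only on the type, because all but $o(1)$ of the mass of $\mu_p$ lies on integer combinations of the $y_i$ with coefficients in $[-m,m]$. So the bound holds for the function $\Phi$ associated to $\uZ$ itself.

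For a new input $x$, we set $z=Ux'$. On the event \eqref{eq-round}, $\Phi(t,z)$ is the affine piece of $f_{\uZ}$ at $x$. If this piece is the constant map $v$, then $f_{\uZ}(x)=v$. As $\eps$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
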